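\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}

\title[Sharp thresholds at an interior degenerate point]{Sharp thresholds for Carleman estimates and for null controllability under Hardy potentials at an interior degenerate point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the operator $\partial_t-\Div(|x|^\alpha A\nabla)$, $0<\alpha<2$, in dimension $N\ge2$, with a control region at positive distance from the degenerate point. We show that a global Carleman estimate with the classical powers, a H\"older continuous weight of product form and a constant independent of the solution holds for every symmetric elliptic $C^1$ matrix $A$ if and only if $\alpha\le\frac12$. We also show that null controllability holds for every such $A$ and every potential with $0\le V(x,t)\le M|x|^{\alpha-2}$, $M$ arbitrary, if and only if $\alpha\le1$. The counterexamples have constant matrices. Both properties hold for all $\alpha$ when $A(0)$ is scalar, and both fail for $\alpha$ close to $2$ when $A$ is constant and not scalar.
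\end{abstract}

\maketitle

\section{Introduction}

Global Carleman estimates, in the form given by Fursikov and Imanuvilov \cite{FI}, are a standard route to the null controllability of parabolic equations. One of their main advantages is that they tolerate lower order terms which depend on time. When the diffusion degenerates, the weight has to be adapted to the degeneracy, and it is not clear in advance that a suitable weight exists.

In one dimension, suitable weights for a degeneracy $x^\alpha$ at the boundary exist for all $\alpha<2$ (see \cite{CMV}). For an interior degeneracy with control on one side, null controllability holds only for $\alpha<1$ (see \cite{CFM}), because a stronger degeneracy disconnects the interval. A related problem is the heat equation with an inverse-square potential, which was treated by Carleman estimates in \cite{VZ,Erv}.

In higher dimensions, Wu, Hu, Liu and Yang \cite{WHLY} studied $\partial_t-\Div(|x|^\alpha A\nabla)$ for $0<\alpha<2$ and a general symmetric elliptic matrix $A$ of class $C^1$. They obtained null controllability when the control region $\om_0$ contains the origin. For $0\notin\om_0$ they stated a Carleman estimate whose weight and constant depend on the solution, and deduced only approximate controllability (see \cite[Theorems 2.5 and 2.7, Remark 2.8]{WHLY}). Recently Yang, Guo and Zhong \cite{YGZ} proved null controllability from a region away from the origin, for $A=I$ and without potential, by means of Carleman estimates for regularized operators. One might therefore expect that a better weight removes the dependence on the solution for every $A$.

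We show that this is so exactly when $\alpha\le\frac12$. For each $\alpha>\frac12$ there is a constant diagonal matrix for which the estimate fails with every H\"older continuous weight of the usual product form. For $\alpha>1$ the obstruction reaches controllability itself: a real nonnegative time-dependent potential of the size $|x|^{\alpha-2}$ allowed by Hardy's inequality can destroy null controllability in every time, while approximate controllability survives. For $\alpha\le1$, or for scalar $A(0)$, no such potential exists. These positive results extend the null controllability theorem of \cite{YGZ}. Since a point does not disconnect the domain, the threshold $\alpha=1$ has a different cause from the one in \cite{CFM}. It comes from the anisotropy of $A(0)$.

The mechanism is as follows. If $A(0)$ is very anisotropic, pseudoconvexity prevents the spatial part of a weight from growing faster than $|x|^\gamma$ near the origin, with $\gamma$ close to $1$. Such a weight gains at most the power $2(2-\alpha)/\gamma$ of the large parameter, which is less than $3$ if $\alpha>\frac12$. The same geometry produces solutions of size $\exp(-\Lambda t\rho^{\alpha-2}-c|x/\rho|^\gamma)$ with $\rho\to0$. These cannot be observed when $\gamma>2-\alpha$.

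Several of our tools have a long history. The necessity of pseudoconvexity and the Gaussian wave packets which prove it are due to H\"ormander \cite{Hor}; see \cite{Isa} for pseudoconvexity in the parabolic setting. Turning approximate solutions into exact ones by adding a potential is the method of the classical non-uniqueness examples, such as \cite{Ali}, and of Meshkov's rapidly decaying solutions \cite{Mes}. Duyckaerts, Zhang and Zuazua \cite{DZZ} rescaled the latter to bound observability constants from below, and Castro and Zuazua \cite{CZ} accumulated localized modes at a point to disprove observability for waves. The solutions of \cite{Mes}, like the parabolic example of \cite{KLP}, are complex valued. To obtain a real potential we use a random sum of wave packets, which we correct along its nodal set.

The paper is organized as follows. Section 2 states the main results. Section 3 constructs the decay profiles on which both counterexamples rest. Section 4 treats the Carleman estimates and Section 5 treats controllability. Two technical lemmas are proved in the Appendix.

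\section{Main results}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded connected open set with $0\in\Om$ and boundary $\Gamma$ of class $C^2$. Let $T>0$, $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Throughout, $\om_0\subset\Om$ is a nonempty open set with $0\notin\overline{\om_0}$, $0<\alpha<2$, and $A\in C^1(\overline\Om)$ is a real symmetric positive definite matrix. We denote
\[
\delta=2-\alpha,\quad r=|x|,\quad G=r^\alpha A,\quad |\xi|_G^2=G\xi\cdot\xi,\quad \cA z=\Div(G\nabla z).
\]
We write $\kappa\ge1$ for the ratio of the largest to the smallest eigenvalue of $A(0)$, and put $A_\epsilon=\operatorname{diag}(\epsilon^2,1,\dots,1)$.

The space $\mathcal H_0^1(\Om)$ is the completion of $C_0^\infty(\Om)$ for the norm $(\int_\Om|\nabla z|_G^2)^{1/2}$. Its elements satisfy Hardy's inequality (see \cite[Lemma 3.1]{WHLY} and \cite[Lemma 2.2]{YGZ})
\begin{equation}\label{hardy}
(N-\delta)^2\int_\Om r^{-\delta}z^2\,dx\le4\int_\Om r^\alpha|\nabla z|^2dx .
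\end{equation}
A \emph{Hardy potential} is a measurable function with $0\le V(x,t)\le Mr^{-\delta}$ for some $M$. Consider
\begin{equation}\label{state}
\begin{cases}
\partial_tz-\cA z+Vz=\mathbf 1_{\om_0}g&\text{in }Q,\\
z=0&\text{on }\Sigma,\\
z(0)=z_0&\text{in }\Om,
\end{cases}
\end{equation}
and the adjoint problem
\begin{equation}\label{adj}
\begin{cases}
\partial_tw+\cA w-Vw=f&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(T)=w_T&\text{in }\Om,
\end{cases}
\end{equation}
where $f,g\in L^2(Q)$ and $z_0,w_T\in L^2(\Om)$. By \eqref{hardy} the associated bilinear form is bounded and coercive on $\mathcal H_0^1(\Om)$. Hence each problem has a unique solution in $C([0,T];L^2(\Om))\cap L^2(0,T;\mathcal H_0^1(\Om))$, and the homogeneous evolutions are contractions in $L^2(\Om)$.

\subsection{Carleman estimates and the threshold \texorpdfstring{$\alpha=\frac12$}{1/2}}

By a \emph{weight} we mean a function
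\begin{equation}\label{weight}
\sigma(x,t)=\theta(t)\big(\psi_*-\psi(x)\big),\qquad \theta(t)=[t(T-t)]^{-k},
\end{equation}
where $k>0$, the function $\psi$ is H\"older continuous on $\overline\Om$ with some positive exponent, and $\psi_*>\max\psi$ is a constant. The weights of \cite{WHLY} have this form, with $k=4$, for each value of their parameters $\lambda$ and $\epsilon$.

\begin{theorem}\label{T1}
Let $\alpha<\frac{\kappa+1}{2\kappa-1}$. This holds in particular if $\alpha\le\frac12$ or if $A(0)$ is scalar. Then there are a weight with $k=4$ and constants $C,s_0$ such that, for all $s\ge s_0$ and all solutions of \eqref{adj} with $V=0$,
\begin{equation}\label{carl}
\begin{split}
&\iint_Q\Big[\frac{|w_t|^2+|\cA w|^2}{s\theta}+s\theta|\nabla w|_G^2+(s\theta)^3w^2\Big]e^{-2s\sigma}dxdt\\
&\qquad\le C\iint_Qf^2e^{-2s\sigma}dxdt+C\int_0^T\!\!\int_{\om_0}(s\theta)^3w^2e^{-2s\sigma}dxdt .
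\end{split}
\end{equation}
\end{theorem}

For fixed $\lambda$, this is the inequality of \cite[Theorem 2.5]{WHLY}, read for $e^{-s\sigma}w$ as in its proof, but with a weight and a constant that do not depend on $w$. The next theorem shows that this improvement is impossible in general.

\begin{theorem}\label{T2}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\frac12<\alpha<2$ and $A=A_\epsilon$, with $\epsilon>0$ small enough depending on $\alpha$;
\item[(b)] $A$ is constant and not scalar, and $\alpha$ is close enough to $2$ depending on $A$.
\end{itemize}
Then there is no choice of a weight \eqref{weight} and of constants $C,s_0$ for which \eqref{carl} holds for all $s\ge s_0$ and all solutions of \eqref{adj} with $V=0$. This remains true if only the term $(s\theta)^3w^2$ is kept on the left.
\end{theorem}

\subsection{Null controllability and the threshold \texorpdfstring{$\alpha=1$}{1}}

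System \eqref{state} is null controllable in time $T$ if every $z_0$ can be steered to $z(T)=0$. By duality, this is equivalent to the inequality
\begin{equation}\label{obs}
\int_\Om|w(x,0)|^2dx\le C\int_0^T\!\!\int_{\om_0}w^2\,dxdt
\end{equation}
for the solutions of \eqref{adj} with $f=0$.

\begin{theorem}\label{T3}
Let $\alpha<1+\frac1\kappa$. This holds in particular if $\alpha\le1$ or if $A(0)$ is scalar. Then \eqref{state} is null controllable for every Hardy potential and every $T>0$.
\end{theorem}

\begin{theorem}\label{T4}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $1<\alpha<2$ and $A=A_\epsilon$, with $\epsilon>0$ small enough depending on $\alpha$;
\item[(b)] $A$ is constant and not scalar, and $\alpha$ is close enough to $2$ depending on $A$.
\end{itemize}
Then there is a Hardy potential $V\in C^\infty((\Om\setminus\{0\})\times\R)$ such that, for every $T>0$ and every $\om_0$ with $0\notin\overline{\om_0}$, system \eqref{state} is approximately controllable but not null controllable.
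\end{theorem}

\begin{remark}
The potential in Theorem \ref{T4} depends on time, and its constant $M$ is large. We do not claim that null controllability fails for $V=0$. The thresholds $\frac12$ and $1$ are exact for the class of all matrices considered in \cite{WHLY}. For an individual non-scalar matrix we do not determine the exact thresholds.
\end{remark}

\section{Preliminary results}

In this section $A$ is constant. After the substitution $x\mapsto A^{1/2}x$ we have
\begin{equation}\label{iso}
\cA=\Div(a\nabla),\qquad a(x)=(Ax\cdot x)^{\alpha/2}.
\end{equation}
The substitution preserves the classes of weights and of Hardy potentials, and we use these coordinates for all the negative results. We shall also use the identity
\begin{equation}\label{liou}
a^{1/2}\cA(a^{-1/2}v)=a\Delta v-q_0v,\qquad q_0=a^{1/2}\Delta a^{1/2},
\end{equation}
in which $q_0$ is homogeneous of degree $-\delta$.

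In the whole paper, $B_\rho=\{|x|<\rho\}$, and $\chi:\R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Decay profiles}

For a function $\Phi$ with nonzero gradient and a unit vector $e$, put
\[
\mathcal M_\Phi(x,e)=D^2\Phi(e,e)+D^2\Phi(n,n)+(e\cdot\nabla\log a)(e\cdot\nabla\Phi),\qquad n=\frac{\nabla\Phi}{|\nabla\Phi|}.
\]

\begin{definition}
A \emph{profile of degree} $\gamma>0$ is a positive function $\Phi\in C^\infty(\R^N\setminus\{0\})$, homogeneous of degree $\gamma$, such that $\min_{|e|=1}\mathcal M_\Phi(x,e)<0$ for every $x\ne0$.
\end{definition}

In other words, a profile violates parabolic pseudoconvexity at every point.

\begin{lemma}\label{prof1}
Let $0<\alpha<2$ and $0<\gamma<1$. If $\epsilon$ is small enough, there is a profile of degree $\gamma$ for $A=A_\epsilon$.
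\end{lemma}

\begin{proof}
Write $x_1=r\cos\vartheta$. Then $a=r^\alpha b(\vartheta)$ with $b=(\epsilon^2\cos^2\vartheta+\sin^2\vartheta)^{\alpha/2}$. Let $\mu=b'/b$ and $m=\sqrt{1+\mu^2}$. The function $m$ is even and $\pi$-periodic, and $\int_0^{\pi/2}m\ge\alpha\log(1/\epsilon)$. Fix $\gamma'\in(\gamma,1)$ and put
\[
\epsilon_1=\frac{\gamma'\pi}{2}\Big(\int_0^{\pi/2}m\Big)^{-1},\qquad \beta(\vartheta)=\int_0^\vartheta(\epsilon_1m-\gamma').
\]
Then $\epsilon_1\to0$ as $\epsilon\to0$. The function $\beta$ is odd and $\pi$-periodic, and $|\beta|\le\gamma'\pi/2$. Hence $p=\tan\beta$ is bounded independently of $\epsilon$. Define
\[
\Phi=r^\gamma\exp\Big(\gamma\int_0^\vartheta p\Big).
\]
The angular factor is even and $\pi$-periodic, so $\Phi$ is smooth in $\R^N\setminus\{0\}$.

Let $|x|=1$, and restrict $\Phi$ to a plane containing $x$ and the $x_1$-axis. This plane contains $\nabla\Phi(x)$. In its polar frame,
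\[
\nabla\log a=(\alpha,\mu),\qquad \frac{\nabla\Phi}{\gamma\Phi}=(1,p),\qquad
\frac{D^2\Phi}{\gamma\Phi}=\begin{pmatrix}\gamma-1&(\gamma-1)p\\(\gamma-1)p&p'+\gamma p^2+1\end{pmatrix}.
\]
The trace of this matrix is $(1+p^2)(\gamma+\beta')$. If $\gamma+\beta'<0$, a unit vector $e\perp n$ in the plane gives $\mathcal M_\Phi(x,e)<0$.

Otherwise $\epsilon_1m\ge\gamma'-\gamma$. In that case bounded quantities are $O(\epsilon_1m)$, and so are all the entries of the matrix. For vectors $u,v$ in the plane, $\min_{|e|=1}(e\cdot u)(e\cdot v)=\frac12(u\cdot v-|u||v|)$. Therefore
\[
\min_e\frac{\mathcal M_\Phi(x,e)}{\gamma\Phi}\le C\epsilon_1m+\frac\alpha2-\frac{|\mu|}2\Big(\sqrt{1+p^2}-|p|\Big)\le(C\epsilon_1-c)\,m,
\]
with $c,C$ independent of $\epsilon$. This is negative for small $\epsilon$.
\end{proof}

\begin{lemma}\label{prof2}
If $A$ is not scalar, there is $\gamma\in(0,1)$ such that a profile of degree $\gamma$ exists for every $\alpha\in(2-\gamma,2)$.
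\end{lemma}

\begin{proof}
Let $\mu=r\nabla\log(Ax\cdot x/r^2)$, $F=|\mu|^2$ and $\varphi=\log r-\epsilon F$. We work on the unit sphere, where $\mu=2Ax/(Ax\cdot x)-2x$ is orthogonal to $x$. First take $\alpha=2$, so that $\nabla\log a=2x+\mu$.

The zeros of $\mu$ are the unit eigenvectors of $A$. Let $x$ be one, with eigenvalue $\lambda_1$, and let $e_0$ be a unit eigenvector with eigenvalue $\lambda_2\ne\lambda_1$. Then $D^2F(e_0,e_0)=8(\lambda_2/\lambda_1-1)^2>0$ at $x$. Hence the zero set has a neighborhood $O$ in the sphere, at each point of which some unit vector $e_0\perp x$ satisfies $D^2F(e_0,e_0)\ge c$.

For $\varphi$ we have $n=x+O(\epsilon)$. At a point of $O$, choose a unit vector $e=e_0+O(\epsilon)$ orthogonal to $n$. Since $D^2F(x,x)=0$ by homogeneity,
\[
\begin{split}
\mathcal M_\varphi(x,e)&=2-2(e\cdot x)^2-2(n\cdot x)^2-\epsilon\big[D^2F(e,e)+D^2F(n,n)\big]\\
&\le-c\epsilon+C\epsilon^2 .
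\end{split}
\]
Outside $O$ we use $\mathcal M_\varphi(x,e)=(e\cdot\mu)(e\cdot x)+O(\epsilon)$, whose minimum over $e$ is $-|\mu|/2+O(\epsilon)$. Thus we can fix $\epsilon$ so that $\min_e\mathcal M_\varphi\le-c$ on the whole sphere.

Finally, for $\Phi=e^{\gamma\varphi}$ and general $\alpha$, the quantity $\mathcal M_\Phi/(\gamma\Phi)$ differs from the one just estimated by $O(\gamma+2-\alpha)$. It suffices to take $\gamma$ small.
\end{proof}

\subsection{Wave packets and spherical harmonics}

The following two lemmas are proved in the Appendix. The first is H\"ormander's construction, with some additional information on first derivatives.

\begin{lemma}\label{packet}
Let $\Phi$ be a profile and let $\mathcal Q$ be a bounded subset of $C^\infty(\{\frac12\le r\le3\};\C)$. There is a bounded real function $\nu(y)$, $1\le|y|\le2$, such that for each such $y$, each $q\in\mathcal Q$ and each large $\tau$ there are $v^0,\dots,v^N\in C_0^\infty(y+B_{1/2};\C)$ with the following properties:
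\begin{itemize}
\item[(i)] $|\partial^\beta v^l|\le C_\beta\tau^{|\beta|}e^{-\tau\Phi-c\tau|x-y|^2}$ for all $\beta$, and $v^0(y)=e^{-\tau\Phi(y)}$;
\item[(ii)] $|\partial^\beta(-a\Delta+i\tau^2\nu(y)+\tau q)v^l|\le C_{\beta,m}\tau^{-m}e^{-\tau\Phi}$ for all $\beta$ and $m$;
\item[(iii)] for $|x-y|\le\tau^{-N-3}$, the $N+1$ vectors $e^{\tau\Phi}\re(v^l,\nabla v^l)\in\R^{N+1}$ have determinant at least $\frac12$.
\end{itemize}
The constants, and the lower bound on $\tau$, are uniform in $y$ and $q$.
\end{lemma}

\begin{lemma}\label{zonal}
For every $d\ge1$ there is a real spherical harmonic $Y$ of degree $d$ on $S^{N-1}$ with $|Y|\le1$ and $|Y|+|\nabla Y|\ge c\,d^{2-N}$, where $c=c(N)$.
\end{lemma}

\section{Carleman estimates}

\subsection{The case of a pseudoconvex weight}

Here $A\in C^1(\overline\Om)$ and we use the original coordinates. Assume $\alpha<1+1/\kappa$. This is exactly the condition under which we can choose $\gamma$ and $k$ with
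\begin{equation}\label{gam}
1-\frac{\alpha}{\kappa+1}<\gamma<1,\qquad k\ge4,\qquad \Big(1+\frac1k\Big)\gamma<\delta .
\end{equation}
Note that $\gamma>\delta/2$. Fix a ball $\om\Subset\om_0$, and let $n_\Gamma$ be the outer normal to $\Gamma$. For a $C^2$ function $\phi$, put
\[
H_\phi(\xi)=G\xi\cdot\nabla_x(G\nabla\phi\cdot\xi)-\tfrac12G\nabla\phi\cdot\nabla_x(G\xi\cdot\xi),
\]
where $\xi$ is held fixed in the differentiation. Then $2H_\phi(\nabla\phi)=G\nabla\phi\cdot\nabla|\nabla\phi|_G^2$.

\begin{lemma}\label{wt}
There are $\psi\in C^{0,\gamma}(\overline\Om)\cap C^2(\overline\Om\setminus\{0\})$ and $h\in C^1(\overline\Om\setminus\{0\})$ such that, with $m=\frac12(h-\cA\psi)$:
\begin{itemize}
\item[(i)] $\psi=\psi(0)+r^\gamma+O(r^{2\gamma})$, and $G\nabla\psi\cdot n_\Gamma<0$ on $\Gamma$;
\item[(ii)] $|\nabla\psi|_G^2\le Cr^{2\gamma-\delta}$ and $|m|+r|\nabla h|\le Cr^{\gamma-\delta}$;
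\item[(iii)] in $\overline\Om\setminus(\om\cup\{0\})$,
\[
H_\psi(\xi)+m|\xi|_G^2\ge cr^{\gamma-\delta}|\xi|_G^2,\qquad H_\psi(\nabla\psi)-m|\nabla\psi|_G^2\ge cr^{3\gamma-2\delta}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $b_1(\phi)=\min_{\xi\neq0}H_\phi(\xi)/|\xi|_G^2$ and $b_2(\phi)=H_\phi(\nabla\phi)/|\nabla\phi|_G^2$. Suppose first that $A$ is constant, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. For $\phi=r^\gamma/\gamma$ and $|x|=1$,
\[
H_\phi(\xi)=|A\xi|^2-(\delta-\gamma)(A\xi\cdot x)^2-\frac\alpha2(Ax\cdot x)(A\xi\cdot\xi).
\]
Using $(A\xi\cdot x)^2\le|A\xi|^2$ and \eqref{gam}, we find
\[
\begin{split}
b_1+b_2&\ge(1-\delta+\gamma)\lambda_{\min}+\frac{|Ax|^2}{Ax\cdot x}-(2-\gamma)Ax\cdot x\\
&\ge(\alpha-1+\gamma)\lambda_{\min}-(1-\gamma)\lambda_{\max}>0 .
\end{split}
\]
Both $b_1$ and $b_2$ are homogeneous of degree $\gamma-\delta$. For variable $A$ they differ from their values for $A(0)$ by $O(r^{\gamma-\delta+1})$. Hence $(b_1+b_2)(r^\gamma)\ge cr^{\gamma-\delta}$ in a small ball $B_{r_0}\Subset\Om\setminus\overline{\om_0}$.

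Choose $\eta\in C^2(\overline\Om\setminus\{0\})$ equal to $1+r^\gamma$ in $B_{r_0}$, with $\eta=0$ and $\nabla\eta\cdot n_\Gamma<0$ on $\Gamma$, and with no critical point outside $\om$. As in \cite[Lemma 1.1]{FI}, it is obtained from a Morse function by moving the critical points into $\om$, here by a diffeomorphism compactly supported in the connected set $\Om\setminus\overline{B_{r_0}}$. Put $\psi=\lambda^{-1}e^{\lambda(\eta-1)}$. Then
\[
H_\psi(\xi)=e^{\lambda(\eta-1)}\big[H_\eta(\xi)+\lambda(G\nabla\eta\cdot\xi)^2\big].
\]
For a fixed large $\lambda$ we therefore have $(b_1+b_2)(\psi)\ge cr^{\gamma-\delta}$ and $|\nabla\psi|_G^2\ge cr^{2\gamma-\delta}$ outside $\om$.

The function $h_0=\cA\psi+b_2(\psi)-b_1(\psi)$, defined outside $\om$, satisfies (iii) in place of $h$. Moreover $r^{\delta-\gamma}h_0$ is continuous, and extends continuously to $r=0$ as a function of $(r,x/r)$. Approximate it uniformly by a function $r^{\delta-\gamma}h$ which is defined on all of $\overline\Om\setminus\{0\}$ and is smooth in $(r,x/r)$ up to $r=0$. Then (i)--(iii) hold.
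\end{proof}

\begin{proposition}\label{pos}
Assume \eqref{gam}, let $\sigma$ be given by \eqref{weight} and Lemma \ref{wt}, and let $p=\min\{3,2\delta/\gamma\}$. For every Hardy potential there are $C,s_0$ such that, for $s\ge s_0$ and all solutions of \eqref{adj}, the integral
\[
\iint_Q\big[s\theta|\nabla w|_G^2+(s\theta)^pw^2\big]e^{-2s\sigma}dxdt
\]
is bounded by the right-hand side of \eqref{carl}.
\end{proposition}

\begin{proof}
Since $e^{-s\sigma}$ vanishes to infinite order at $t=0$ and $t=T$, a cut-off in time allows us to assume that $w$ vanishes near these times. Put $\tau=s\theta$. For $s\ge1$,
\[
|\tau'|+|s\sigma_t|\le C\tau^{1+1/k},\qquad\text{and}\qquad p>2+2/k .
\]
We first choose a large number $K$ and then $s_0=s_0(K)$. Until Step 3 is reached, all constants are independent of $K$ and $s$. Let
\[
u=\chi(\tau r^\gamma/K)e^{-s\sigma}w,\qquad
I=\iint_Q\big(\tau r^{\gamma-\delta}|\nabla u|_G^2+\tau^3r^{3\gamma-2\delta}u^2\big).
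\]
The function $u$ vanishes near $x=0$. By parabolic regularity it belongs to $L^2(0,T;H^2(\Om))\cap H^1(0,T;L^2(\Om))$. On its support,
\begin{equation}\label{supp}
\tau r^\gamma\ge K,\qquad \tau^3r^{3\gamma-2\delta}\ge c\tau^p .
\end{equation}

\emph{Step 1: away from the origin.} Set
\[
P_1u=u_t-2\tau G\nabla\psi\cdot\nabla u-\tau hu,\qquad P_2u=\cA u+\tau^2|\nabla\psi|_G^2u .
\]
Then
\[
F:=e^{-s\sigma}(\partial_t+\cA-V)(e^{s\sigma}u)=P_1u+P_2u+(s\sigma_t+2\tau m-V)u .
\]
Integration by parts gives
\[
\begin{split}
(P_1u,P_2u)={}&2\iint_Q\tau\big[H_\psi(\nabla u)+m|\nabla u|_G^2\big]\\
&+2\iint_Q\tau^3\big[H_\psi(\nabla\psi)-m|\nabla\psi|_G^2\big]u^2\\
&+\iint_Q\big(\tau uG\nabla h\cdot\nabla u-\tau\tau'|\nabla\psi|_G^2u^2\big)
-\iint_\Sigma\tau(G\nabla\psi\cdot n_\Gamma)|\nabla u|_G^2 .
\end{split}
\]
The boundary contribution is nonnegative. By Lemma \ref{wt}(ii) and \eqref{supp}, the third integral and $\|(s\sigma_t+2\tau m-V)u\|^2$ are bounded in absolute value by $(C/K+o(1))I$ as $s\to\infty$. Since $2(P_1u,P_2u)\le\|P_1u+P_2u\|^2$, Lemma \ref{wt}(iii) yields
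\begin{equation}\label{outer}
I\le C\|F\|^2+C\int_0^T\!\!\int_\om\big(\tau|\nabla w|^2+\tau^3w^2\big)e^{-2s\sigma}.
\end{equation}

\emph{Step 2: near the origin.} Let $\varrho(t)=(K/\tau)^{1/\gamma}$, $Q_j=\{\tau r^\gamma\le jK\}$ and $v=e^{-s\sigma(0,t)}w$. For large $s$, Lemma \ref{wt}(i) gives
\begin{equation}\label{comp}
|s\sigma(0,t)-s\sigma(x,t)-\tau r^\gamma|\le1\quad\text{in }Q_4 .
\end{equation}
We have $v_t+\cA v-Vv+s\sigma_t(0,t)v=e^{-s\sigma(0,t)}f$. Test this equation with $-\varrho^{-\delta}\zeta^2v$, where $\zeta=1-\chi(\tau r^\gamma/K-2)$. As $V\ge0$, we obtain
\[
\begin{split}
\iint_Q\varrho^{-\delta}|\nabla(\zeta v)|_G^2\le{}&C\iint_{Q_4\setminus Q_3}\varrho^{-2\delta}v^2+C\iint_{Q_4}\varrho^{-\delta}\tau^{1+1/k}v^2\\
&+\iint_{Q_4}\varrho^{-\delta}\zeta^2|v|\,e^{-s\sigma(0,t)}|f| .
\end{split}
\]
By \eqref{hardy}, the left-hand side is at least $c\iint\varrho^{-2\delta}\zeta^2v^2$. By \eqref{gam}, $\tau^{1+1/k}\varrho^\delta\to0$ uniformly as $s\to\infty$. Absorbing and using \eqref{comp}, we get
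\begin{equation}\label{inner}
J:=\iint_{Q_2}\big(\varrho^{-\delta}|\nabla v|_G^2+\varrho^{-2\delta}v^2\big)\le Ce^{-6K}I+C\|e^{-s\sigma}f\|^2 .
\end{equation}
The commutator of $\partial_t+\cA$ with $\chi(\tau r^\gamma/K)$, applied to $w$, is supported in $Q_2$ and bounded by $C(\varrho^{-\delta/2}|\nabla w|_G+\varrho^{-\delta}|w|)$. Hence
\begin{equation}\label{comm}
\|F\|^2\le C\|e^{-s\sigma}f\|^2+Ce^{4K}J .
\end{equation}

\emph{Step 3: conclusion.} Insert \eqref{inner} and \eqref{comm} in \eqref{outer}, and fix $K$ so large that the term $Ce^{-2K}I$ is absorbed. The local gradient term in \eqref{outer} is bounded by the right-hand side of \eqref{carl}. This follows by testing \eqref{adj} with $\tau\varphi^2e^{-2s\sigma}w$, where $\varphi\in C_0^\infty(\om_0)$ equals $1$ on $\om$. So $I+J$ is bounded by the right-hand side of \eqref{carl}.

Outside $Q_2$ we have $e^{-s\sigma}\nabla w=\nabla u-\tau u\nabla\psi$, and the integral to be estimated is at most $CI$, by \eqref{supp}, Lemma \ref{wt}(ii) and $\gamma<\delta$. On $Q_2$ it is at most $CJ$, because $\tau\le C\varrho^{-\delta}$ and $\tau^p\le C\varrho^{-2\delta}$.
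\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
The hypothesis is equivalent to $1-\frac\alpha{\kappa+1}<\frac23\delta$. So \eqref{gam} can be satisfied with $\gamma<\frac23\delta$ and $k=4$, and Proposition \ref{pos} holds with $p=3$.

It remains to add the terms $w_t$ and $\cA w$. Again let $w$ vanish near $t=0,T$. Since $\cA$ is self-adjoint, $w_t,\cA w\in L^2(Q)$. For $\mu=\tau^{-1}e^{-2s\sigma}$ we have, by regularization in time,
\[
\iint_Q\mu f^2=\iint_Q\mu\big(|w_t|^2+|\cA w|^2\big)+\iint_Q\mu_t|\nabla w|_G^2-2\iint_Qw_t\,G\nabla\mu\cdot\nabla w .
\]
Here $|\mu_t|\le C\tau e^{-2s\sigma}$, and $|\nabla\mu|_G\le Ce^{-2s\sigma}$ because $2\gamma>\delta$. Young's inequality and the gradient estimate of Proposition \ref{pos} give \eqref{carl}.
\end{proof}

\subsection{The case in which no weight exists}

We return to constant matrices and to the coordinates \eqref{iso}.

\begin{proposition}\label{neg}
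Suppose that there is a profile $\Phi$ of degree $\gamma$, and let $p>\max\{1,2\delta/\gamma\}$. Let $\sigma$ be any weight \eqref{weight}, and let $B=B_{r_0}\Subset\Om$. Then there is no constant $C$ such that
\begin{equation}\label{false}
\iint_Q(s\theta)^p|w|^2e^{-2s\sigma}\le C\iint_Q|w_t+\cA w|^2e^{-2s\sigma}
\end{equation}
for all large $s$ and all $w\in C_0^\infty(B\times(0,T))$ which are independent of $x$ near $x=0$.
\end{proposition}

\begin{proof}
Assume \eqref{false}. It then holds for complex $w$ too. We may suppose that $\psi(0)=0$. Take
\[
w=\varphi\big(s^{1/2}(t-T/2)\big)e^{-i\nu t}u(x),\qquad 0\neq\varphi\in C_0^\infty(\R),\quad \nu\in\R,
\]
and put $\tau=s\theta(T/2)$. Since $\theta'(T/2)=0$, we have $s\theta=\tau+O(1)$ on the support of $w$. The term containing $\varphi'$ is absorbed because $p>1$. Thus, for large $\tau$,
\begin{equation}\label{stat}
\tau^{p/2}\|e^{\tau\psi}u\|\le C\|e^{\tau\psi}(\cA-i\nu)u\|
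\end{equation}
for all $\nu\in\R$ and all $u\in C_0^\infty(B)$ which are constant near $0$.

\emph{Step 1: $\psi\le C\Phi$ in $B$.} Multiplying $\Phi$ by a constant, we can arrange that $\psi<\Phi$ on $\partial B$. Suppose that $\mu=\max_{\overline B}(\psi-\Phi)>0$. The maximum is attained at some $y\in B\setminus\{0\}$. A dilation changes only the constant in \eqref{stat} and multiplies $\Phi$ by a constant, so we may assume $|y|=1$.

Let $v^0$ be given by Lemma \ref{packet} with $q=q_0/\tau$. Let $u$ be the product of $a^{-1/2}v^0$ and a fixed function in $C_0^\infty(B)$ equal to $1$ near $y$, and take $\nu=\tau^2\nu(y)$. By \eqref{liou} and Lemma \ref{packet}(i), (ii), the right-hand side of \eqref{stat} is $O(\tau^{-m}e^{\tau\mu})$ for every $m$. On a ball of radius $\tau^{-C}$ about $y$ we have $e^{\tau\Phi}|v^0|\ge\frac12$ and, by H\"older continuity, $\tau(\psi-\Phi)\ge\tau\mu-1$. So the left-hand side is at least $\tau^{-C}e^{\tau\mu}$. This contradiction shows that $\psi\le\Phi$.

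\emph{Step 2: the scale $\tau^{-1/\gamma}$.} Let $I(\rho)=\|e^{\tau\psi}\|_{L^2(B_\rho)}$. By Step 1, $I(\tau^{-1/\gamma})\le C$. Choose $b$ with $1/\gamma<b<p/(2\delta)$. Apply \eqref{stat} with $\nu=0$ and $u=1-\chi(r/\rho)$. For large $\tau$ and $\tau^{-b}\le\rho<r_0/2$ we get
\[
I(\rho)\le C\tau^{-p/2}\rho^{-\delta}I(2\rho)\le\tau^{-c}I(2\rho).
\]
Iterating $\lfloor(b-1/\gamma)\log_2\tau\rfloor$ times gives $I(\tau^{-b})\le Ce^{-c(\log\tau)^2}$. But the H\"older continuity of $\psi$ at $0$ gives $I(\tau^{-b})\ge\tau^{-C}$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
In case (a) we have $\frac23\delta<1$, and Lemma \ref{prof1} gives a profile of degree $\gamma>\frac23\delta$. In case (b), Lemma \ref{prof2} gives one of degree $\gamma>\delta$. Choose $B$ disjoint from $\om_0$. The functions $w$ in Proposition \ref{neg} solve \eqref{adj} with $V=0$ and $f\in L^2(Q)$, and they vanish on $\om_0$. Hence \eqref{carl} would imply \eqref{false} with $p=3$.
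\end{proof}

\begin{remark}
For $\frac12<\alpha\le1$, Propositions \ref{pos} and \ref{neg} and Lemma \ref{prof1} also identify what replaces the power $3$. The largest power of $s\theta$ in front of $w^2$ which can be obtained for every $A$, with $k$ allowed to depend on $A$, is $4-2\alpha$.
\end{remark}

\section{Controllability results}

\subsection{The case of \texorpdfstring{$\alpha<1+1/\kappa$}{small exponents}}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Apply Proposition \ref{pos} with $f=0$ and $s=s_0$. The function $\theta^3e^{-2s_0\sigma}$ is bounded on $Q$, and $\theta^pe^{-2s_0\sigma}$ is bounded below for $T/4\le t\le3T/4$. Since $\|w(0)\|\le\|w(t)\|$ for all $t$, we obtain \eqref{obs}.
\end{proof}

\subsection{The case of a profile of degree \texorpdfstring{$\gamma>2-\alpha$}{above the critical one}}

We use the coordinates \eqref{iso}. The main step is the construction of one rapidly decaying mode.

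\begin{proposition}\label{mode}
Suppose that there is a profile $\Phi$ of degree $\gamma>\delta$. Then there are $\Lambda>0$ and real functions $U,V_*\in C^\infty((\R^N\setminus\{0\})\times\R)$, $2\pi$-periodic in $t$, such that
\[
\partial_tU-\cA U+V_*U=\Lambda U,\qquad 0\le V_*\le Cr^{-\delta},
\]
and $|U|+|\nabla U|\le Ce^{-cr^\gamma}$ for $r\ge1$. For $r\le\frac18$, the function $U$ is independent of $t$, is not identically zero, and is homogeneous of a degree larger than $2$.
\end{proposition}

\begin{proof}
Multiply $\Phi$ by a constant so that $\Phi\le\frac14$ for $r\le4$. Let $d$ be a large integer, which will be fixed at the end, and set
\[
L=d+N-2,\qquad \Lambda=L^3,\qquad R=\Lambda^{1/(\gamma-\delta)},\qquad C_1=1+\sup r^\delta|q_0|,
\]
\[
q=\chi(r/R)\,(C_1r^{-\delta}-\Lambda),\qquad P=\partial_t-a\Delta+q .
\]
By the choice of $R$, uniformly in $d$,
\begin{equation}\label{qb}
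|\partial^\beta q|\le C_\beta r^{\gamma-\delta-|\beta|}.
\end{equation}

In Steps 1--4 we work on $\{r\ge\frac14\}\times\R/2\pi\mathbb Z$. Put
\[
\tau=Lr^\gamma,\quad E_0=e^{-L\Phi},\quad E_1=(r/2)^{-L},\quad \chi_1=1-\chi(r-2),\quad E=E_0+\chi_1E_1 .
\]
We call a function \emph{moderate} if each of its derivatives in $(x,t)$, including the function itself, is $O(\tau^m)$ for some $m$. We call it \emph{negligible} if each is $O(\tau^{-m})$ for every $m$. These bounds must be uniform in $(x,t)$, in $d$, and in the indices and random coefficients introduced below. The functions $a$, $1/a$ and $q$ are moderate. As $\log\frac32>\frac14$, we have
\begin{equation}\label{E1}
E_1\le e^{-cL}E_0\quad\text{for }3\le r\le4 .
\end{equation}
It follows that $\nabla E/E$ is moderate and that $|\nabla E|\le C\tau E$.

\emph{Step 1: an approximate solution.} For $j\ge0$ let $\tau_j=2^{j\gamma}L$. Let $y$ run over a maximal $\tau_j^{-N-3}$-separated subset of $\{1\le|y|\le2\}$, whose cardinality is at most a power of $\tau_j$. Put $n_{j,y}=\lfloor2^{-j\delta}\tau_j^2\nu(y)\rfloor$. By \eqref{qb} and $\gamma>\delta$, the functions
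\[
q_{j,y}(x)=\tau_j^{-1}\big[i\big(2^{j\delta}n_{j,y}-\tau_j^2\nu(y)\big)+2^{j\delta}q(2^jx)\big]
\]
lie in a bounded subset of $C^\infty(\{\frac12\le r\le3\})$ which is independent of $d$. Let $v^l_{j,y}$ be the functions given by Lemma \ref{packet} for $y$, $q_{j,y}$ and $\tau_j$. By homogeneity,
\[
P\big[e^{in_{j,y}t}v^l_{j,y}(2^{-j}x)\big]=2^{-j\delta}e^{in_{j,y}t}\big[(-a\Delta+i\tau_j^2\nu(y)+\tau_jq_{j,y})v^l_{j,y}\big](2^{-j}x),
\]
and $\tau_j\Phi(2^{-j}x)=L\Phi(x)$.

With $Y$ from Lemma \ref{zonal}, the function $W=E_1Y(x/r)$ is harmonic. Define
\[
v_0=\chi_1W+X,\qquad X=\re\sum_{j,y,l}c_{j,y,l}\,e^{in_{j,y}t}\,v^l_{j,y}(2^{-j}x),
\]
where the $c_{j,y,l}$ are independent and uniformly distributed in the complex unit disc. At each point only polynomially many terms, in terms of $\tau$, are nonzero, and for these $\tau_j$ is comparable to $\tau$. Hence $X/E_0$ and $v_0/E$ are moderate. Let $f_0=Pv_0$. Since $q=0$ for $r\le4$, Lemma \ref{packet}(ii) and \eqref{E1} show that $f_0/E$ is negligible. Moreover $v_0=W$ and $f_0=0$ for $r\le\frac12$.

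\emph{Step 2: degenerate zeros are unlikely.} Let $J=(|v_0|+|\nabla v_0|)/E$. We claim that for some $m_1$, at every point $(x,t)$,
\begin{equation}\label{prob}
\mathbb P(J\le\rho)\le\tau^{m_1}\rho^{N+1}\qquad\text{for }0<\rho\le\tau^{-m_1}.
\end{equation}
For large $d$ we have $|X|+|\nabla X|\le\tau^mE_0$ with a fixed $m$, and $|W|+|\nabla W|\ge L^{-N}E_1$ for $r\le3$.

If $r\le3$ and $E_1\ge2L^N\tau^mE_0$, then $J\ge\frac14L^{-N}$ for all values of the coefficients, and \eqref{prob} is trivial. This covers all points with $r\le1$, where $E_1\ge2^LE_0$.

At any other point, $r>1$ and $E\le3L^N\tau^mE_0$. Choose $j,y$ with $|2^{-j}x-y|\le\tau_j^{-N-3}$. The numbers $c_{j,y,l}e^{in_{j,y}t}$, $0\le l\le N$, are independent and uniform in the disc. Fix their imaginary parts and all the other coefficients. Then $E_0^{-1}(v_0,2^j\nabla v_0)$ is an affine function of their $N+1$ real parts, with Jacobian at least $\frac12$ by Lemma \ref{packet}(iii). Fubini's theorem gives $\mathbb P(J\le\rho)\le C(2^j\rho E/E_0)^{N+1}$, which proves \eqref{prob}.

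\emph{Step 3: moving the error away from the degenerate zeros.} Cover $\{r\ge\frac12\}\times\R/2\pi\mathbb Z$ by a sequence of cylinders
\[
D_k=\{|x-x_k|<r_k,\ |t-t_k|<r_k^2/a(x_k)\},\qquad |x_k|\ge\tfrac12,\quad r_k=1/\tau(x_k),
\]
such that the number of centers in each dyadic shell is at most a power of $\tau$. Let $\epsilon_k=\tau(x_k)^{-m_2}$, with $m_2$ large. Let $Z_k$ be the closed $\epsilon_k$-neighborhood of the full boundary of $D_k$, and let $Z=\bigcup_kZ_k$, which is a closed set.

The set $Z_k$ is covered by $C\epsilon_k^{-N}$ balls of radius $2\epsilon_k$, and the local Lipschitz constant of $J$ is at most a power of $\tau$. Applying \eqref{prob} at the centers of these balls, we get
\[
\mathbb P\big(\min_{Z_k}J\le\epsilon_k\big)\le\tau(x_k)^{m_3}\epsilon_k,
\]
with $m_3$ independent of $m_2$. We fix $m_2$ so that the sum over $k$ is less than $1$ for all large $d$. We can then fix the coefficients so that $J>\epsilon_k$ on $Z_k$ for every $k$.

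Solve $Pw_k=f_0$ in the cylinder twice as large as $D_k$, with zero data on its parabolic boundary. On this cylinder $E$ varies by a bounded factor. After parabolic rescaling to unit size, the equation is uniformly parabolic with coefficients bounded in $C^\infty$, by \eqref{qb}. The maximum principle and interior estimates show that $w_k/E$ is negligible in $D_k$.

Take moderate functions $\varphi_k\in C_0^\infty(D_k;[0,1])$ equal to $1$ on $D_k\setminus Z_k$, and put
\[
\pi_k=\varphi_k\prod_{k'<k}(1-\varphi_{k'}),\qquad v_1=v_0-\sum_k\pi_kw_k,\qquad f_1=Pv_1 .
\]
Only polynomially many cylinders meet at a point. So the $\pi_k$ are moderate, and $(v_1-v_0)/E$ and $f_1/E$ are negligible. Outside $Z$ the $\pi_k$ are locally constant, and their sum is $1$ where $r\ge\frac12$. Consequently
\begin{equation}\label{good}
\operatorname{supp}f_1\subset Z,\qquad |v_1|+|\nabla v_1|\ge c\tau^{-m_2}E\quad\text{on }Z .
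\end{equation}

\emph{Step 4: turning the error into a potential.} Define
\[
g=\frac{f_1}{2a|\nabla v_1|^2+v_1^2}\ \text{ on }Z,\qquad g=0\ \text{ outside }Z,\qquad v=v_1+gv_1^2 .
\]
By \eqref{good}, $g$ is smooth and $Eg$ is negligible. A direct computation gives $P(gv_1^2)=-2ag|\nabla v_1|^2+v_1g_1$, where
\[
g_1=v_1Pg+2g(\partial_t-a\Delta)v_1-4a\nabla g\cdot\nabla v_1 .
\]
Thus $Pv=v_1(gv_1+g_1)$, and both $gv_1$ and $g_1$ are negligible. For large $d$ we obtain
\begin{equation}\label{exact}
Pv+V_1v=0,\qquad V_1=-\frac{gv_1+g_1}{1+gv_1},\qquad |V_1|\le r^{-\delta}\qquad(r\ge\tfrac14).
\end{equation}
Furthermore $v/E$ is moderate, and $v=W$, $V_1=0$ for $\frac14\le r\le\frac13$.

\emph{Step 5: the core, and the sign of the potential.} For $r<\frac14$ set $v=e^{F(r)}Y(x/r)$, where
\[
F(r)=(1-\chi(8r))(d+1)\log r-\chi(8r)L\log(r/2).
\]
This extends $v$ smoothly, and $Pv+V_1v=0$ continues to hold with
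\[
V_1=a\Big(F''+F'^2+\frac{N-1}rF'-\frac{dL}{r^2}\Big).
\]
Put $U=a^{-1/2}v$ and $V_*=\Lambda+q+V_1-q_0$. By \eqref{liou}, $U$ satisfies the required equation. We check that $V_*\ge0$ for large $d$.
\begin{itemize}
\item For $r\le\frac18$, we have $q=0$ and $V_1=(2d+N-1)ar^{-2}\ge q_0$.
\item For $\frac18\le r\le\frac14$, we have $q=0$ and $|V_1-q_0|\le CL^2\le\Lambda$.
\item For $r\ge\frac14$, $\Lambda+q$ is a convex combination of $\Lambda$ and $C_1r^{-\delta}$. It is therefore at least $C_1r^{-\delta}$, which dominates $|V_1-q_0|$ by \eqref{exact}.
\end{itemize}
Now fix $d$. Since $\Lambda+q=C_1r^{-\delta}$ for $r\ge2R$, we have $V_*\le Cr^{-\delta}$ everywhere. The decay of $U$ holds because $v/E$ is moderate. For $r\le\frac18$ we have $U=a^{-1/2}r^{d+1}Y$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
In case (a) we have $\delta<1$. So in both cases Lemma \ref{prof1} or Lemma \ref{prof2} gives a profile of degree $\gamma>\delta$. Take $\Lambda,U,V_*$ from Proposition \ref{mode}. For $\rho>0$ define
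\[
w_\rho=\rho^{-N/2}e^{\Lambda t/\rho^\delta}U\Big(\frac x\rho,-\frac t{\rho^\delta}\Big),\qquad
V_\rho=\rho^{-\delta}V_*\Big(\frac x\rho,-\frac t{\rho^\delta}\Big).
\]
Then $(\partial_t+\cA-V_\rho)w_\rho=0$ for $x\neq0$, and $0\le V_\rho\le Cr^{-\delta}$ with $C$ independent of $\rho$.

Start with $R_1$ such that $B_{3R_1}\Subset\Om$. Given $R_k$, we choose $\rho_k<R_k$ and then $R_{k+1}<\rho_k/256$, and put
\[
\zeta_k=\chi\Big(\frac r{8R_{k+1}}\Big)-\chi\Big(\frac r{R_k}\Big),\qquad
\widetilde w_k=\zeta_kw_{\rho_k},\qquad f_k=[\cA,\zeta_k]w_{\rho_k}.
\]
The choices can be made so that $|f_k|\le1/k$ in $\Om\times[0,k]$. Indeed, for $R_k\le r\le2R_k$ and $0\le t\le k$,
\[
|f_k|\le C(R_k)\,\rho_k^{-N/2-1}\exp\big(\Lambda k\rho_k^{-\delta}-cR_k^\gamma\rho_k^{-\gamma}\big),
\]
which tends to $0$ with $\rho_k$ because $\gamma>\delta$. The rest of the support of $f_k$ lies in $8R_{k+1}\le r\le16R_{k+1}$. There $w_{\rho_k}$ is homogeneous of a degree larger than $2$, so $f_k$ tends to $0$ uniformly with $R_{k+1}$.

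The supports of the $\zeta_k$ lie in disjoint closed annuli which shrink to the origin. Choose $\widetilde\zeta_k\in C_0^\infty(B_{3R_k}\setminus\{0\};[0,1])$ with disjoint supports, equal to $1$ on $\operatorname{supp}\zeta_k$. Then
\[
V=\sum_k\widetilde\zeta_kV_{\rho_k}
\]
is a Hardy potential, smooth for $x\ne0$, and $(\partial_t+\cA-V)\widetilde w_k=f_k$.

Let $T$ and $\om_0$ be given. For $k\ge T$, let $w_k$ solve \eqref{adj} with $f=0$ and $w_T=\widetilde w_k(T)$. By contractivity,
\[
\sup_{0\le t\le T}\|w_k(t)-\widetilde w_k(t)\|\le T|\Om|^{1/2}/k .
\]
For large $k$, $\widetilde w_k$ vanishes on $\om_0$. On the other hand $\|\widetilde w_k(0)\|\ge\|U(\cdot,0)\|_{L^2(B_{1/8}\setminus B_{1/16})}>0$. Hence \eqref{obs} fails, and \eqref{state} is not null controllable.

Finally, let $w$ solve \eqref{adj} with $f=0$ and vanish in $\om_0\times(0,T)$. In the connected set $\Om\setminus\{0\}$ the equation is locally uniformly parabolic, with $C^1$ principal coefficients and locally bounded lower order coefficients, and $w$ is locally in $L^2_tH^2_x$. For such equations, vanishing on an open set propagates along each time slice (see \cite{SS}). Hence $w=0$ in $Q$, and approximate controllability follows by duality.
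\end{proof}

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{packet}]
The inequality defining a profile is strict. By compactness, we can therefore choose unit vectors $e=e(y)$ with $\mathcal M_\Phi(y,e)\le-c$ and $|e\cdot n|\le1-c$. Put
\[
p=\nabla\Phi(y),\qquad \xi=|p|e,\qquad \zeta=p+i\xi,\qquad \nu(y)=2a(y)\,p\cdot\xi .
\]
The vectors $p,\xi$ are uniformly independent, and $a(y)\,\zeta\cdot\zeta=i\nu(y)$. The operator $\zeta\cdot\nabla$ maps homogeneous polynomials of degree $m+1$ onto those of degree $m$, with a right inverse bounded uniformly in $y$.

\emph{The phase.} We solve $a\nabla S\cdot\nabla S=i\nu(y)$ in formal power series at $y$, with
\[
S(y)=\Phi(y),\qquad \nabla S(y)=\zeta,\qquad D^2S(y)=S_1+iS_2,
\]
where $S_1=D^2\Phi(y)-\frac12\mathcal M_\Phi(y,e)I$ and $S_2$ is real and symmetric. The terms of degree one in the equation vanish if and only if
\[
S_2\xi=S_1p,\qquad S_2p=-S_1\xi-(p\cdot\xi)\nabla\log a(y).
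\]
A symmetric $S_2$ with these values exists provided the two prescriptions give $p\cdot S_2\xi=\xi\cdot S_2p$. This condition reads
\[
S_1p\cdot p+S_1\xi\cdot\xi+(p\cdot\xi)\big(\xi\cdot\nabla\log a(y)\big)=0,
\]
and it holds by the choice of $S_1$. For $m\ge2$, the terms of degree $m$ prescribe $\zeta\cdot\nabla$ of the part of $S$ of degree $m+1$ in terms of lower parts. They can thus be solved in turn. Borel's lemma gives a smooth $S$ with this Taylor series. Since $S_1-D^2\Phi(y)\ge cI$, we have $\re S\ge\Phi+c|x-y|^2$ in a ball of fixed radius about $y$.

\emph{The amplitudes.} With $\mathcal T=2a\nabla S\cdot\nabla+a\Delta S+q$,
\[
e^{\tau S}(-a\Delta+i\tau^2\nu+\tau q)(e^{-\tau S}b)=\tau^2(i\nu-a\nabla S\cdot\nabla S)b+\tau\mathcal Tb-a\Delta b .
\]
In the same way as for $S$, we solve $\mathcal Tb_0^l=0$ and $\mathcal Tb_m^l=a\Delta b_{m-1}^l$ to infinite order at $y$. We take $b_0^0(y)=1$, and $b_m^l(y)=0$ in all other cases. For $l\ge1$, the only constraint on $\nabla b_0^l(y)$ is $\zeta\cdot\nabla b_0^l(y)=0$. Since $p$ and $\xi$ are independent, it can be met with $\re\nabla b_0^l(y)$ equal to the $l$-th coordinate vector.

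Let $b^l$ be an asymptotic sum of $\sum_m\tau^{-m}b_m^l$ with $b^l(y)=b^l_0(y)$. Let $v^l$ be $e^{-\tau S}b^l$ multiplied by a cut-off which is supported in the ball above and equals $1$ on the concentric ball of half the radius. Each Taylor coefficient is bounded uniformly in $y$ and $q$, so all the Borel sums can be taken with uniform bounds.

Property (i) is now clear. Property (ii) follows from $|x-y|^{2m}e^{-c\tau|x-y|^2}\le C_m\tau^{-m}$. At $x=y$, the vector in (iii) is $(1,O(\tau))$ for $l=0$. For $l\ge1$ its first component is $0$, and the others form the $l$-th coordinate vector up to $O(\tau^{-1})$. So the determinant at $y$ is $1+O(\tau^{-1})$. By (i) its gradient is $O(\tau^{N+2})$, which proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{zonal}]
Let $Y=Y(\vartheta)$ be the zonal harmonic with $Y(0)=1$, and let $\lambda=d(d+N-2)$. Then $Y''+(N-2)\cot\vartheta\,Y'+\lambda Y=0$. By parity it suffices to consider $0\le\vartheta\le\pi/2$. The function $\mathcal E=Y^2+Y'^2/\lambda$ satisfies
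\[
-2(N-2)\cot\vartheta\;\mathcal E\le\mathcal E'\le0 .
\]
Thus $\mathcal E\le1$. This gives $|Y|\le1$ and $|Y'|\le\sqrt\lambda$, so $Y\ge\frac12$ for $\vartheta\le1/(2\sqrt\lambda)$. Since $\mathcal E\sin^{2N-4}\vartheta$ is nondecreasing, we conclude that $\mathcal E\ge c\lambda^{2-N}$ on the whole interval.
\end{proof}

\end{document}
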